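# Proper learnability of the output distributions of local Clifford circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output distribution of a local Clifford circuit can be learned from samples by Gaussian elimination, but the hypothesis obtained is not a local circuit. We ask whether the Born machine itself can be learned. Our first result is negative: fitting a depth-$d$ brickwork Clifford circuit on $n$ qubits to the output distribution of another such circuit is NP-hard whenever $n^\gamma\le d\le n/2-n^\gamma$, for any fixed $\gamma>0$. Our second result is that the problem is easy for all $d>n/2$. Every stabilizer state has an efficiently computable brickwork circuit of depth $\lfloor n/2\rfloor+1$, and this is exactly optimal for all $n\ge3$, even if arbitrary gates are allowed and only the output distribution has to be reproduced. Finally, at every depth the hardness disappears if the learner may use six times as many layers as the target.

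## 1. Introduction

A quantum circuit Born machine models a probability distribution by a circuit $U$, through the rule
$$P_U(\xi)=|\langle \xi|U|0^n\rangle|^2 .$$
To train one, we fix an architecture and a depth and then search for gates that fit the data.

Hinsche et al. [1] began the rigorous study of when such distributions can be learned. They proved that the output distributions of one-dimensional Clifford circuits are hard to learn from statistical queries at super-logarithmic depth, and easy to learn from samples at any depth. Their sample-based algorithm returns an affine subspace of $\mathbb F_2^n$. This suffices to generate samples and evaluate probabilities, but it does not supply the gates of a Born machine.

### 1.1 Overview of this work

We study the missing step. In the language of learning theory, it is a question about *proper* learning.

**Problem: proper learning of Clifford Born machines (informal).** *Given samples from an unknown depth-$d$ brickwork Clifford circuit, find a depth-$d$ brickwork Clifford circuit with the same output distribution. If this is hard, how much extra depth makes it easy?*

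To answer this, one must understand which distributions occur at which depth. Ref. [1] uses the fact that all Clifford distributions occur by depth $9n$. It remarks that a characterization at smaller depths appears difficult, and arranges its proofs so as not to need one.

### 1.2 Main results

**Result 1 (informal version of Corollary 1).** *Deciding whether a Clifford distribution occurs at depth $d$ is NP-complete. Proper learning is NP-hard throughout the range $n^\gamma\le d\le n/2-n^\gamma$.*

**Result 2 (informal version of Theorem 2).** *For $n\ge3$, all Clifford distributions occur at depth $d$ if and only if $d>n/2$. The same holds for stabilizer states. In this range proper learning takes polynomial time.*

**Result 3 (informal version of Theorem 3 and Corollary 2).** *For every $d$, one can efficiently learn an exact Clifford Born machine of depth less than $6d$. Its depth is within a factor of six of the optimum over all gate sets.*

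In Result 1 the target lies in the model class, the data are noiseless, the model is classically simulable, and the learner may even be given a full description of the target. The difficulty lies entirely in fitting the circuit. Result 2 locates the end of the hard regime at $n/2$, and Result 3 shows that overparametrization by a constant factor removes it.

### 1.3 Proof techniques

A depth-$d$ circuit creates at most $d$ bits of entanglement across a bond. We show that when this bound is attained, certain intervals of qubits cannot hold a bit that is known both to their left and to their right. These intervals depend on a few gates near the output, which remain free. For Result 1, the free gates encode a truth assignment, and a violated clause produces a forbidden shared bit. The same obstruction gives the lower bound of Result 2 for even $n$.

The upper bound of Result 2 rests on a clearing lemma: any $r$ Pauli operators can be removed from a chosen qubit by a single staircase of $r$ gates. Staircases sent alternately from the two sides of the central qubit fit into $\lfloor n/2\rfloor+1$ layers. Result 3 combines this construction with a light-cone argument.

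### 1.4 Structure of this work

Section 2 discusses earlier work and Section 3 fixes notation. Result 1 is stated in Section 4 and proved in Section 5. Section 6 contains Results 2 and 3, and Section 7 lists open questions.

## 2. Relation to existing work

**Learning Born distributions.** Work following Ref. [1] established cryptographic hardness once non-Clifford gates are added [2], and average-case statistical query lower bounds [3]. Those results place no restriction on the form of the hypothesis. They do not apply to Clifford circuits with sample access.

**Proper learning.** Pitt and Valiant [4] showed that a class can be learnable without being properly learnable. The closest quantum result is due to Liang [5], who proved that proper *supervised* learning of Clifford unitaries is NP-hard; see Ref. [6] for free fermions. In Liang's setting the hardness comes from completing partial information about a tableau, and depth plays no role. Here the data determine the target, and the hardness comes from depth alone. Algorithms for learning shallow circuits [7–9] assume quantum access to the state or the unitary.

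**Synthesis on a line.** The bound $9n$ for Clifford unitaries is from Ref. [10], and has since been lowered, for instance in Ref. [11]. For stabilizer states, Maslov and Roetteler [12] give CNOT depth $2n+2$. The best bound we know is the recent one of Ref. [13]: CNOT depth $n+\lceil n/2\rceil+3$, or $n+3$ if the output may be permuted. That construction has two stages, one of which alone takes up to $\lceil n/2\rceil$ layers.

We count layers of arbitrary two-qubit Clifford gates, as in Ref. [1], and obtain the exact optimum with the output order fixed. Expanded into CNOTs, our circuits have depth at most $3\lfloor n/2\rfloor+1$, which improves Ref. [13] only in the additive constant. Keller and Kueng [14] proved NP-completeness for a variant of Clifford *unitary* synthesis. We know of no earlier hardness result for the depth of Clifford distributions or stabilizer states on a line.

**Borrowed ideas.** The bound on entanglement growth is standard [15]. The principle that maximal growth forces rigid structure appears in Ref. [16], and our shared bits are the GHZ correlations of Ref. [17]. The clearing lemma is related to the cleaning lemma of Ref. [18]. We also use staircase circuits [19], swap networks [20], minimal-span generators of linear codes [21] and commuting $X$-rotations [22].

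## 3. Preliminaries

### 3.1 Circuits and proper learners

Qubits occupy the sites $1,\dots,n$, and *bond* $c$ joins sites $c$ and $c+1$. A *layer* consists of two-qubit gates on bonds that share no site. A circuit of depth $d$ has $d$ layers. It is *brickwork* if layer $t$ uses only bonds $c\equiv t\pmod 2$. Single-qubit gates are free, and we absorb them into adjacent gates or into the product input state.

As in Ref. [1], $\mathrm{LQC}(n,d,\mathrm{Cl}(4))$ is the set of Born distributions of depth-$d$ brickwork Clifford circuits, and $\mathcal D_{\mathrm{Cl}(2^n)}$ is the set of Born distributions of all $n$-qubit Clifford unitaries. All our constructions are brickwork, and none of our lower bounds assumes this.

**Definition 1 (Proper learner).** A learner for $\mathrm{LQC}(n,d,\mathrm{Cl}(4))$ *with hypothesis depth $D$* receives $\epsilon,\delta$ and samples from an unknown $P$ in the class. With probability at least $1-\delta$, it outputs a depth-$D$ brickwork Clifford circuit $V$ with $\mathrm d_{\rm TV}(P,P_V)\le\epsilon$. It is *proper* if $D=d$.

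### 3.2 Affine subspaces and entanglement

For an affine subspace $A\subseteq\mathbb F_2^n$, let $U_A$ be the uniform distribution on $A$ and $|A\rangle$ the uniform superposition. Distinct affine subspaces satisfy
$$\mathrm d_{\rm TV}(U_A,U_B)=1-\frac{|A\cap B|}{\max(|A|,|B|)}\ge\frac12. \tag{1}$$

**Lemma 1 ([1, 23, 24]).** *The set $\mathcal D_{\mathrm{Cl}(2^n)}$ consists of the distributions $U_A$. The subspace $A$ can be computed in polynomial time from the circuit. It can also be recovered in polynomial time, with probability at least $1-\delta$, from $O(n+\log(1/\delta))$ samples.*

For a linear functional $\pi$ on $\mathbb F_2^n$, let $Z(\pi)$ be the Pauli operator $|\xi\rangle\mapsto(-1)^{\pi(\xi)}|\xi\rangle$. If $\pi$ and $\pi'$ agree on the support of a state $\psi$, then $Z(\pi)\psi=Z(\pi')\psi$.

We write $S$ for the von Neumann entropy in bits, and use two standard facts.

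- In a stabilizer state, $S(J)$ equals $|J|$ minus the number of independent stabilizers supported on $J$ [25].
- In any pure state, the mutual information between the measurement outcomes on the two sides of a bond is at most the entanglement entropy across it. This follows from Holevo's bound.

## 4. Hardness of properly learning local Clifford circuits

Throughout, each clause of a 3-CNF formula has three literals on distinct variables.

**Theorem 1 (Reduction from satisfiability).** *Let $F$ be a 3-CNF formula whose clauses and variables number $K$ in total. Let $d\ge5K+4$ and $n\ge2d+10K$. In time $\mathrm{poly}(n)$ one can construct a linear subspace $C\subseteq\mathbb F_2^n$ with the following properties.*

1. *If $U_C$ is the Born distribution of a depth-$d$ Clifford circuit, then $F$ is satisfiable.*
2. *If $F$ is satisfiable, then a depth-$d$ brickwork Clifford circuit prepares $|C\rangle$.*

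**Corollary 1 (Hardness of proper learning).** *Given $A$ and $d$, it is NP-complete to decide whether $U_A\in\mathrm{LQC}(n,d,\mathrm{Cl}(4))$. It is also NP-complete to decide whether a given stabilizer state is prepared by a depth-$d$ brickwork Clifford circuit.*

*Moreover, let $d=d(n)$ be computable in time $\mathrm{poly}(n)$, and put $\Delta=\min\{d,\,n/2-d\}$. Suppose that $\mathrm{LQC}(n,d,\mathrm{Cl}(4))$ has a polynomial-time proper learner for $\epsilon=\delta=1/3$.*

- *If $\Delta\ge n^\gamma$ for some $\gamma>0$ and all large $n$, then $\mathsf{NP}=\mathsf{RP}$ if the learner is classical, and $\mathsf{NP}\subseteq\mathsf{BQP}$ if it is quantum.*
- *If $\Delta=\omega(\log n)$ and the learner is classical, then the randomized exponential time hypothesis fails.*

*Proof.* Both decision problems are NP-hard by Theorem 1. They lie in NP because depth $O(n)$ always suffices and a proposed circuit can be checked by stabilizer simulation.

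Given $F$, take the least $n$ with $\Delta\ge5K+4$ and construct $C$. Run the learner on samples from $U_C$ for its allotted time. Accept if it returns a depth-$d$ Clifford circuit whose Born distribution is $U_C$. An unsatisfiable formula is never accepted. By Eq. (1), a satisfiable formula is accepted with probability at least $2/3$.

In the first case $n=\mathrm{poly}(K)$. In the second, $n=2^{o(K)}$, and the claim follows from the sparsification lemma [26]. ∎

The reduction knows $C$. The hardness therefore persists if the learner is given a description of the target, or copies of its output state $|C\rangle$.

## 5. Proof of Theorem 1

### 5.1 Warm-up: circuits that entangle at full speed

In this subsection the gates are arbitrary. Fix a depth-$d$ circuit with output $\psi$, and number its layers backwards from the output. Let $h_t(c)$ be the entanglement entropy across bond $c$ after layers $1,\dots,t$ have been undone, with $h_t(0)=h_t(n)=0$. Call a bond $x$ *tight* if $h_0(x)=d$.

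**Lemma 2 (Speed limit).** *We have $h_t(c)\le d-t$. If $x$ is tight and $0\le t<d$, then layer $t+1$ has a gate on each of the bonds $x-t,x-t+2,\dots,x+t$.*

*Proof.* Entropies across neighbouring bonds differ by at most one, and $h_d=0$. If layer $t+1$ has no gate on $c$, then $h_t(c)=h_{t+1}(c)$. If it has one, then it has none on $c\pm1$, and so
$$h_t(c)\le h_t(c\pm1)+1=h_{t+1}(c\pm1)+1. \tag{2}$$
The first claim follows by downward induction on $t$.

If $h_t(c)=d-t>0$, then $h_{t+1}(c)<h_t(c)$, so layer $t+1$ has a gate on $c$. Eq. (2) then gives $h_{t+1}(c\pm1)=d-t-1$. The second claim follows by upward induction. ∎

Let $\mathrm{Cone}(t,c)$ be the set of gates that lie in a layer $\tau\le t$ and on a bond $b$ with $|b-c|\le t-\tau$. The gates of a cone can be undone before all others. Since the cone contains every gate on bond $c$ in layers $1,\dots,t$, undoing it leaves entropy $h_t(c)$ across $c$.

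Fix $w\ge1$. Let $\Gamma_x$ be the unitary that undoes $\mathrm{Cone}(w-1,x-w)$, and $\Gamma'_y$ the one that undoes $\mathrm{Cone}(w-1,y+w)$. They act within the sites $[x-2w+2,x]$ and $[y+1,y+2w-1]$ respectively. For $w=1$ both are the identity.

**Lemma 3 (No shared bit).** *Let $x\le y$ be tight bonds such that $y-x$ is even and $(y-x)/2+2w\le d$. Put $M=[x-w+1,y+w]$, and let $E_L$ and $E_R$ be the sets of sites to its left and right. The state $\varphi=\Gamma_x\Gamma'_y\psi$ has the following properties.*

*(a) The sites $[x-w+1,x]$ are maximally mixed and uncorrelated with $E_L$. The same holds for $[y+1,y+w]$ and $E_R$.*

*(b) If operators $P,P_L,P_R$ on $M,E_L,E_R$ satisfy $P\varphi=P_L\varphi=P_R\varphi$, then $P$ is a scalar.*

*Proof.* Put $c=(x+y)/2$, $a=|M|/2$ and $t=a+w-1$. Then $t<d$ and $c+1-x=t-2(w-1)$. By Lemma 2, layer $t+1$ has a gate on bond $c+1$, and hence none on $c$. Therefore
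$$h_t(c)=h_{t+1}(c)\le d-w-a. \tag{3}$$

The two small cones lie in $\mathrm{Cone}(t,c)$, and every other gate of $\mathrm{Cone}(t,c)$ acts inside $M$. Undoing $\mathrm{Cone}(t,c)$ thus gives a state $\varphi'=W\varphi$, where $W$ is a unitary on $M$. Let $M_L$ and $M_R$ be the two halves of $M$.

In $\varphi$, the entropy across $x$ is still $d$, so $S(E_L)\ge d-w$. The unitary $W$ does not change $S(E_L)$. In $\varphi'$, Eq. (3) gives
$$S(E_L)\le S(E_LM_L)+a\le d-w.$$
Hence equality holds throughout. In $\varphi$ we thus have $S([1,x])=S(E_L)+w$, which proves (a) on the left. The right is symmetric.

Since $\varphi'$ is pure, it satisfies
$$I(M_L:M_RE_R)=S(M_L)+S(E_LM_L)-S(E_L)=S(M_L)-a\le0 .$$
Its reduced state on $ME_R$ is therefore $\rho=2^{-a}\mathbb 1_{M_L}\otimes\rho_{M_RE_R}$. The mirror statement also holds, so $M$ is maximally mixed.

Let $P'=WPW^\dagger$. Then $(P'-P_R)\rho=0$. Any operator $Q$ on $M_L$ commutes with $\rho$ and with $P_R$, so $[P',Q]\rho=0$. Tracing out $E_R$ gives $[P',Q]=0$. By symmetry, $P'$ also commutes with every operator on $M_R$. It is therefore a scalar. ∎

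### 5.2 Construction of the subspace

Let $F$ have $K_1$ clauses and $K_2$ variables. We take $n=2d+10K$. For larger $n$, append bits fixed to zero, which affects neither direction of the proof.

**Blocks.** From left to right, the line consists of a margin of $d$ sites, the $K_1$ clause blocks, the $K_2$ variable blocks, and another margin of $d$ sites. Each block has ten sites and ten free bits of its own. A clause block holds
$$(\,f_1,\ f_2,\ f_3,\ g_1+q_1,\ g_2+q_2\ \mid\ q_1,\ q_2,\ p,\ e_1,\ e_2\,). \tag{4}$$
Its bits $(f_1,f_2,f_3,g_1,g_2)$ are *left-going* and its bits $(q_1,q_2,p,e_1,e_2)$ are *right-going*. Its *register* is the vector $(p,q_1,q_2)$. A variable block is the mirror image of (4), so its register is left-going. Write $u_i$ for the register of clause $i$ and $v_j$ for that of variable $j$.

**Ports.** A *port* is a pair $(\ell,s)$ of vectors in $\mathbb F_2^3$. Clauses have ports $1,2,3$ and variables have ports $+,-$.

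| port | $1$ | $2$ | $3$ | $+$ | $-$ |
|---|---|---|---|---|---|
| $\ell$ | 110 | 101 | 111 | 110 | 010 |
| $s$ | 110 | 111 | 101 | 110 | 101 |

Every port has $s\cdot\ell=0$, and every $s$ has first coordinate $1$. With indices taken modulo 3, we also have
$$\ell_1+\ell_2+\ell_3=\ell_++\ell_-=(1,0,0),\qquad s_k\cdot\ell_{k-1}=0. \tag{5}$$

**Crossings.** Suppose that variable $j$ occurs in the $k$th literal of clause $i$. Let $(\ell,s)$ be port $k$, and let $(\ell',s')$ be the port given by the sign of the literal. We say that these two ports *face* each other, and define *crossing $(i,j)$* to be the map
$$(u,v)\mapsto\big(u+(s'\cdot v)\,\ell,\ \ v+(s\cdot u)\,\ell'\big). \tag{6}$$
It preserves both $s\cdot u$ and $s'\cdot v$. If variable $j$ does not occur in clause $i$, the crossing is the identity.

Now let all the clause registers pass through all the variable registers. Crossing $(i,j)$ sends $(u_{ij},v_{ij})$ to $(u_{i,j+1},v_{i-1,j})$, starting from $u_{i1}=u_i$ and $v_{K_1,j}=v_j$. The *final values* of the registers are $u_{i,K_2+1}$ and $v_{0j}$.

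**Margins.** Let $z$ be a string of $d-5K$ further free bits. The left margin lists the $5K$ left-going bits in order, followed by $z$. The right margin lists $z$, followed by the $5K$ right-going bits in order. In both margins, each register is replaced by its final value.

Let $C$ be the set of all strings obtained in this way. It is a linear subspace of dimension $d+5K$.

**Lemma 4.** *On $C$ the following hold, where all functions are linear.*

*(a) Both $u_{ij}+u_i$ and $v_{ij}+v_j$ are functions of the sites strictly between clause block $i$ and variable block $j$.*

*(b) Both $v_{i-1,j}$ and $u_{ij}+u_i$ are functions of the sites to the left of clause block $i$. Both $u_{i,j+1}$ and $v_{ij}+v_j$ are functions of the sites to the right of variable block $j$.*

*(c) Under $U_C$, the mutual information across each block boundary is at least $d$.*

*Proof.* (a) The crossings $(i',j')$ with $i'>i$ and $j'<j$ involve only registers of the intermediate blocks. They produce all $v_{ij'}$ with $j'<j$, which determine $u_{ij}+u_i$ by Eq. (6). They also produce all $u_{i'j}$ with $i'>i$, which determine $v_{ij}+v_j$.

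(b) We use induction on $i$. The values $v_{0j}$ are in the left margin. Suppose that $v_{i-1,j}$ is known for all $j$. Since a crossing preserves $s'\cdot v$, these values determine every increment of the $i$th clause register, and hence every $u_{ij}+u_i$. Reading $u_i$ from block $i$ then gives every $u_{ij}$, and Eq. (6) gives every $v_{ij}$. The second statement is symmetric.

(c) Consider the boundary with $\kappa$ blocks on its left. The left side reveals the $10\kappa$ bits of these blocks and the $d-5K$ bits of $z$. For each later block, it also reveals the five left-going bits, shifted by a function of the blocks preceding that one. All these functionals are independent, so the left side has Shannon entropy at least $d+5\kappa$. Likewise, the right side has entropy at least $d+5(K-\kappa)$. The joint entropy is $d+5K$. ∎

### 5.3 From a circuit to a satisfying assignment

Suppose that a depth-$d$ Clifford circuit has Born distribution $U_C$. By Lemma 4(c), Holevo's bound and Lemma 2, all block boundaries are tight.

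Let $x$ be the right boundary of clause block $i$, and $y$ the left boundary of variable block $j$. Lemma 3 applies with $w=3$, since $(y-x)/2+6\le5K-4$. The Clifford unitary $\Gamma_x$ acts within the five sites that hold $(q_1,q_2,p,e_1,e_2)$, and it does not depend on $j$.

**Each block selects a setting.** Each $q_k$ is the sum of $g_k+q_k$ and the copy of $g_k$ in the left margin. Both lie to the left of these five sites. Hence $\Gamma_xZ(q_k)\Gamma_x^\dagger$, multiplied by a Pauli operator further left, stabilizes $\varphi$. By Lemma 3(a), it acts trivially on $[x-2,x]$.

The two operators $\Gamma_xZ(q_k)\Gamma_x^\dagger$ are therefore supported on the two sites $x-4,x-3$, which belong to $E_L$. They are independent and commute, so up to phases they generate a maximal commuting group of Pauli operators on those sites. The operator $\Gamma_xZ(p)\Gamma_x^\dagger$ commutes with both, so its restriction to those sites lies in this group. Consequently there is an $\alpha_i\in\mathbb F_2^3$, with first coordinate $1$, such that
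$$\Gamma_xZ(\alpha_i\cdot u_i)\Gamma_x^\dagger\ \text{ is supported on }[x-2,x]. \tag{7}$$
We call $\alpha_i$ the *setting* of the block. The mirror argument gives a setting $\alpha'_j$ for each variable block.

Call a port $(\ell,s)$ of a block *open* if its setting $\alpha$ satisfies $\alpha\cdot\ell=1$. By Eq. (5), each clause has at least one open port, and each variable has exactly one.

**Facing ports are not both open.** Suppose that $(\ell,s)$ and $(\ell',s')$ face each other at crossing $(i,j)$ and are both open. Consider the bit
$$\pi=\alpha_i\cdot u_{ij}+\alpha'_j\cdot v_{ij}.$$
By Lemma 4(a), it equals $\alpha_i\cdot u_i+\alpha'_j\cdot v_j$ plus a function of the sites $[x+1,y]$. Take the $Z$-operator of this expression and conjugate it by $\Gamma_x\Gamma'_y$. By (7) and its mirror image, the result is a non-scalar Pauli operator $P$ on $M$.

Since $\alpha_i\cdot\ell=1$, Eq. (6) gives $\alpha_i\cdot u_{i,j+1}=\alpha_i\cdot u_{ij}+s'\cdot v_{ij}$. Hence
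$$\pi=\alpha_i\cdot u_{i,j+1}+(\alpha'_j+s')\cdot(v_{ij}+v_j)+(\alpha'_j+s')\cdot v_j .$$
By Lemma 4(b), the first two terms are functions of the sites to the right of variable block $j$. The vector $\alpha'_j+s'$ has first coordinate $0$, so the last term involves only the $q$-bits of that block. Conjugation by $\Gamma'_y$ places their $Z$-operators in $E_R$. Thus $P\varphi=P_R\varphi$ for an operator $P_R$ on $E_R$.

In the same way, $\alpha'_j\cdot\ell'=1$ gives
$$\pi=\alpha'_j\cdot v_{i-1,j}+(\alpha_i+s)\cdot(u_{ij}+u_i)+(\alpha_i+s)\cdot u_i ,$$
so that $P\varphi=P_L\varphi$ for an operator $P_L$ on $E_L$. This contradicts Lemma 3(b).

Set each variable to true exactly when its port $+$ is not open. Every clause has an open port. The port facing it is not open, so the corresponding literal is true. This proves part 1 of Theorem 1.

### 5.4 From a satisfying assignment to a circuit

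We construct $d$ layers that map $|C\rangle$ to $|0^n\rangle$, and then invert the circuit. In the first $d-1$ layers, every gate is an invertible linear map on two bits.

**The swap network.** Place a token $R$ on each site of the left margin and of the right half of each block. Place a token $L$ on every other site. This gives the word $R^d(L^5R^5)^KL^d$. In each prefix the excess of $R$'s over $L$'s lies between $0$ and $d$, and it equals $d$ at the end of each run of $R$'s. Number the tokens of each kind from the left.

Whenever $b\le a$ and $R_a$ starts to the left of $L_b$, let the two tokens *meet* on bond $a+b-1$ in layer $d-(a-b)$. They swap places if $b<a$. The prefix bound gives $a-b\le d-1$, so the layer is at least $1$. Meeting $(a,b)$ has to wait only for $(a,b-1)$ and $(a+1,b)$, and if these occur, they occur one layer earlier. The schedule is therefore consistent, and it has three properties.

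- Read backwards, it is brickwork.
- After $d-1$ layers, $R_a$ and $L_a$ occupy sites $2a-1$ and $2a$.
- The $k$th token from the right end of a run of $R$'s, or from the left end of a run of $L$'s, is untouched before layer $k$.

**Choosing coordinates.** For each block we choose distinct nonzero vectors $\beta,\eta\in\mathbb F_2^2$, and write its register $(p,q)$ in the coordinates
$$(\,p+\beta\cdot q,\ \ \eta\cdot q,\ \ \beta\cdot q\,). \tag{8}$$
Call a port $(\ell,s)$ *split* if none of these coordinates is both changed by adding $\ell$ and read by the functional $s$. A port with $s=(1,\beta)$ is split, because it reads only the first coordinate and $s\cdot\ell=0$.

For a true variable take $(1,\beta)=s_+$, and for a false one take $(1,\beta)=s_-$. In both cases $\eta$ is arbitrary.

For a clause, pick a true literal, say the $k$th, and take $(1,\beta)=s_{k-1}$ and $(0,\eta)=s_{k-1}+s_{k+1}$. Port $k-1$ is then split. Port $k+1$ reads the first two coordinates. Adding $\ell_{k+1}$ changes neither, since $s_{k-1}\cdot\ell_{k+1}=s_{k+1}\cdot\ell_{k+1}=0$. So port $k+1$ is split as well. The remaining port $k$ faces a split variable port. Hence, of any two facing ports, at least one is split.

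**Changing coordinates.** Number the sites of a clause block $1,\dots,10$, and put $r=g+q$. Apply the following gates.

1. In layer 1, map sites $(4,5)$ to $(\beta\cdot r,\ \eta\cdot r)$ and sites $(6,7)$ to $(\eta\cdot q,\ \beta\cdot q)$.
2. In layer 2, add site 6 to site 5, and site 7 to site 8.
3. In layer 3, swap sites $4,5$ and swap sites $6,7$.
4. In layer 4, add site 6 to site 5.

These gates have the bond parity of the network, and they act only on tokens that it has not yet touched. Afterwards, sites $4,5$ hold $(\eta\cdot g,\ \beta\cdot g)$, and sites $8,7,6$ hold the coordinates (8). Variable blocks are treated in mirror image.

Apply the same changes of coordinates to the copies in the margins. This takes one gate for a copy of $g$ and three consecutive gates for a copy of a register, so four layers suffice for either bond parity. Since $z$ has at least four bits, the network does not touch these copies before layer 5.

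**Implementing the crossings.** In the network, the clause registers pass through the variable registers in the order used in Section 5.2. Consider a nontrivial crossing, and express $u,v,\ell,s,\ell',s'$ in the new coordinates. When coordinate $u_\mu$ meets coordinate $v_\nu$, precede their swap by
$$u_\mu\leftarrow u_\mu+\ell_\mu s'_\nu v_\nu,\qquad v_\nu\leftarrow v_\nu+\ell'_\nu s_\mu u_\mu .$$

Suppose that the clause port is split; the other case is symmetric. Then $\ell_\mu s_\mu=0$, so at most one of the two updates is nontrivial. We may order the nine gates so that each $u_\mu$ in turn passes through all of $v$.

- If $s_\mu=1$, the pass leaves $u_\mu$ unchanged and adds $u_\mu\ell'$ to $v$. This preserves $s'\cdot v$.
- If $\ell_\mu=1$, the pass leaves $v$ unchanged and adds $s'\cdot v$ to $u_\mu$.

The total effect is exactly the map (6). All other meetings before layer $d$ are plain swaps.

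By the definition of the margins, $R_a$ and $L_a$ carry the same bit after $d-1$ layers. There are $d+5K=\dim C$ such pairs, so the state is a product of Bell pairs on the bonds $2a-1$. Layer $d$ maps each pair to $|00\rangle$. This completes the proof of Theorem 1. ∎

## 6. Efficient learnability with deeper hypotheses

**Theorem 2 (Exact saturation depth).** *Every $n$-qubit stabilizer state is prepared by a brickwork Clifford circuit of depth $\lfloor n/2\rfloor+1$, which can be found in polynomial time. For every $n\ge3$, some member of $\mathcal D_{\mathrm{Cl}(2^n)}$ is not the Born distribution of any circuit of depth $\lfloor n/2\rfloor$, whatever its gates. In particular, for $n\ge3$,*
$$\mathrm{LQC}(n,d,\mathrm{Cl}(4))=\mathcal D_{\mathrm{Cl}(2^n)}\iff d>n/2 .$$

Below this depth, a single parameter determines the required depth up to a constant factor. For $A=\xi_0+C$ with $C$ linear, let $\mathrm{len}(A)$ be the least $\lambda\ge1$ such that $C$ is spanned by vectors that are each supported on $\lambda$ consecutive sites. Both $\mathrm{len}(A)$ and such a basis can be computed by Gaussian elimination.

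**Theorem 3 (Depth up to a factor of six).** *Given $A$, one can find in polynomial time a brickwork Clifford circuit of depth at most $3\,\mathrm{len}(A)-2$ with Born distribution $U_A$. Conversely, every circuit $V$ with arbitrary gates and $\mathrm d_{\rm TV}(P_V,U_A)<1/4$ has depth at least $\mathrm{len}(A)/2$.*

Here depths are positive integers, so a product state has depth one.

**Corollary 2.** *For all $n$ and $d$, the class $\mathrm{LQC}(n,d,\mathrm{Cl}(4))$ has a polynomial-time classical learner with hypothesis depth $\min\{6d-2,\ \lfloor n/2\rfloor+1\}$. It uses $O(n+\log(1/\delta))$ samples and, with probability at least $1-\delta$, reproduces the target exactly. For $d>n/2$ it gives a proper learner.*

*Proof.* Recover $A$ by Lemma 1. Theorem 3 gives $\mathrm{len}(A)\le2d$. Output the shallower of the circuit of Theorem 3 and the circuit that Theorem 2 gives for $|A\rangle$. ∎

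### 6.1 Proof of Theorem 2

A *staircase* on an interval of sites has one Clifford gate on each bond of the interval, applied in order from one end towards the other.

**Lemma 5 (Clearing).** *Let $T_1,\dots,T_r$ be Pauli operators, and let $J$ be an interval of $r+1$ sites with an end site $k$. There is a staircase $W$ on $J$, directed towards $k$, such that every $WT_iW^\dagger$ acts trivially on site $k$.*

*Proof.* Relabel the sites so that $J=[1,k]$ with $k=r+1$. For a Pauli operator $Q$, let $\sigma(Q)\in\mathbb F_2^r$ record which of the $T_i$ anticommute with $Q$.

For $b=k,k-1,\dots$, try to choose $Q_b\in\{X_b,Z_b\}$ with $\sigma(Q_b)$ outside the span of $\sigma(Q_{b+1}),\dots,\sigma(Q_k)$. Since $k>r$, this fails at some site $a\ge1$. Then $\sigma(X_a)$ and $\sigma(Z_a)$ both lie in that span. So there are bits $\mu_b,\nu_b$ such that
$$\bar X=X_a\prod_{b>a}Q_b^{\mu_b},\qquad \bar Z=Z_a\prod_{b>a}Q_b^{\nu_b}$$
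commute with every $T_i$.

If $a<k$, the restrictions of $\bar X$ and $\bar Z$ to sites $a,a+1$ anticommute. A Clifford gate on these sites therefore maps the restrictions to $X_{a+1}$ and $Z_{a+1}$. The pair now has the same form as before, with $a+1$ in place of $a$. Repeating this step, and using identity gates on the bonds before $a$, gives a staircase that maps $\bar X,\bar Z$ to $X_k,Z_k$. The conjugated $T_i$ commute with both, so they act trivially on site $k$. ∎

**Lemma 6 (Removing one ebit).** *Cut a stabilizer state on a line into two parts. Suppose that the entropy across the cut is at most $h$, where $h\ge1$, and that one part has $r+h$ sites, where $r\ge0$. Then there is a staircase of $r$ gates in that part, ending at the site next to the cut, with the following effect. Once that site is reassigned to the other part, the entropy across the cut is at most $h-1$.*

*Proof.* The part supports at least $r$ independent stabilizers. Clear $r$ of them from its end site by Lemma 5. They are then supported on the remaining $r+h-1$ sites, whose entropy is therefore at most $h-1$. ∎

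**Upper bound.** Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $k=m+1$. We disentangle the state in steps $t=1,2,\dots$, which alternate between the two *sides* $[1,k]$ and $[k,n]$. Each side has $m$ or $m+1$ sites. Each step is a staircase on its side, directed towards $k$.

*Steps $1,\dots,m$.* Before step $t$, cut the line so that one part is the side of that step, including site $k$. We claim that the entropy across this cut is at most $h=m-t+1$. For $t=1$ this is trivial. Given the claim for $t$, apply Lemma 6, which uses $t-1$ or $t$ gates. It hands site $k$ to the other side and leaves entropy at most $m-t$, which is the claim for $t+1$. After step $m$, the two parts are unentangled.

*Steps $t=m+1+i$ for $i\ge0$.* On the side of this step, the sites at distance at least $i$ from $k$ form a segment in a pure state. If the segment has at least two sites, cut off its innermost site and apply Lemma 6 to the rest with $h=1$. The two innermost sites are then in a pure state, and one more gate maps them to $|00\rangle$. Together these gates form a staircase on the segment. The remaining sites form the pure segment required for step $t+2$. A last single site is reset by a single-qubit gate.

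*Scheduling.* On either side, let the *$j$th bond* join the sites at distances $j-1$ and $j$ from $k$. Place the gate of step $t$ on the $j$th bond in layer
$$t-j+1 .$$
For $t\le m$ we have $1\le j\le t$. For $t=m+1+i$ we have $i+1\le j\le m$. All layers therefore lie in $[1,m+1]$.

The schedule preserves the order of any two gates that share a site. Within one step this is clear. For two steps on the same side, $t$ differs by at least two, while $j$ differs by at most one. Gates on opposite sides share a site only if both have $j=1$, and then their layers are their step numbers.

The $j$th bond is bond $k-j$ on the left and bond $k+j-1$ on the right. Since the sides alternate, the sum of bond and layer has the same parity for every gate. Choose the starting side so that layer $m+1$ uses odd bonds. The inverse circuit is then brickwork, has depth $m+1$, and prepares the state. Every gate is found by linear algebra over $\mathbb F_2$.

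**Lower bound.** For $n=2m\ge4$, let $C$ consist of all strings
$$(z_1,\dots,z_{m-2},\ a,\ b\ \mid\ a+b,\ a,\ z_1,\dots,z_{m-2}).$$
The mutual information across the middle bond is $m$. In a depth-$m$ circuit with Born distribution $U_C$, this bond is therefore tight. The output of such a circuit satisfies
$$Z_mZ_{m+1}\psi=Z_{m-1}\psi=Z_{m+2}\psi .$$
This contradicts Lemma 3(b) with $x=y=m$ and $w=1$.

For $n=2m+1$, take $C=\{0^n,1^n\}$. Then $\mathrm{len}(C)=n$, and the lower bound of Theorem 3 gives depth at least $n/2>m$. The proof of that bound below does not use Theorem 2. ∎

**Remark.** A two-qubit Clifford gate needs at most three CNOTs, and a gate acting on $|00\rangle$ needs at most one. This gives the CNOT depth $3\lfloor n/2\rfloor+1$ quoted in Section 2.

### 6.2 Proof of Theorem 3

**Lower bound.** Let $V$ have depth $d$, and fix a site $a$. Undoing all but the input layer spreads an operator on $[1,a]$ to at most $[1,a+d-1]$, and an operator on $[a+2d,n]$ to at most $[a+d+1,n]$. No gate of the input layer touches both of these sets. Under $P_V$, the bits in $[1,a]$ are therefore independent of those in $[a+2d,n]$.

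Suppose that they are dependent under $U_A$. By linear algebra, there is then an affine function of each group of bits such that the two functions agree on $A$ and are not constant on it. Under $U_A$, the events "both are 0" and "both are 1" each have probability $1/2$. Under $P_V$, independence makes the product of their probabilities at most $1/16$, so one of them has probability at most $1/4$. This contradicts $\mathrm d_{\rm TV}(P_V,U_A)<1/4$.

So the two groups are independent under $U_A$, for every $a$. Let $\xi\in C$ have its first nonzero entry at $a$. By independence, some $\xi'\in C$ agrees with $\xi$ on $[1,a]$ and vanishes on $[a+2d,n]$. It is supported on $2d$ consecutive sites. Subtracting it from $\xi$ and repeating shows that $\mathrm{len}(A)\le2d$.

**Upper bound.** Put $b=\mathrm{len}(A)-1$, and choose a basis $\xi_1,\dots,\xi_r$ of $C$ in which each vector is supported on $b+1$ consecutive sites. Let $X(\xi)$ be the product of $X$ over the support of $\xi$. By linear independence, the state
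$$\prod_{j=1}^r\frac{\mathbb 1+\mathrm i\,X(\xi_j)}{\sqrt2}\ |\xi_0\rangle$$
has Born distribution $U_A$.

In the Hadamard basis, the $j$th factor is a product of single-qubit phase gates and of CZ gates on all pairs in the support of $\xi_j$. Up to single-qubit Clifford gates, the state is therefore a graph state whose edges have length at most $b$. If $b=0$ it is a product state, and we are done.

Otherwise, divide the line into segments of $2b$ sites, the last of which may be shorter. By Theorem 2, the graph states induced on the segments can be prepared in parallel in $b+1$ brickwork layers.

Each remaining edge crosses a boundary $c$ between segments. It joins the $i$th site to the left of $c$ to the $j$th site to its right, where $i+j-1\le b$. Use a swap network in which every such pair meets on bond $c-i+j$ in layer $i+j-1$, and apply CZ at the meeting if the pair is an edge. Omit the swaps in layer $b$, and undo the earlier swaps in $b-1$ further layers.

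This network acts within $[c-b+1,c+b]$, so all boundaries can be treated in parallel. Allowing one idle layer to align the bond parities, the total depth is at most
$$(b+1)+1+(2b-1)=3\,\mathrm{len}(A)-2 . \qquad∎$$

## 7. Discussion and Open Questions

Clifford distributions are easy to learn from samples, yet fitting a Born machine of the target's own depth is NP-hard over almost the whole range below $n/2$. Either depth above $n/2$ or a constant factor of extra depth removes the difficulty. Several questions remain.

**The amount of overparametrization.** Our hardness proof needs tight bonds, so it says nothing about hypothesis depth $d+1$. The least hypothesis depth that allows efficient learning lies between $d+1$ and $6d-2$ in the hard regime. In particular, we do not know whether $(1+o(1))d$ suffices.

**Non-Clifford hypotheses.** Lemma 3 holds for arbitrary gates. The Clifford property is used only to extract a discrete setting from each block, and to pass from approximate to exact learning through Eq. (1). We expect that it can be removed.

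**Conjecture 1.** *Given $U_A\in\mathrm{LQC}(n,d,\mathrm{Cl}(4))$, it is NP-hard to find a depth-$d$ circuit with arbitrary two-qubit gates whose Born distribution is within inverse-polynomial total variation distance of $U_A$.*

**The logarithmic windows.** Corollary 1 leaves open the cases $d=O(\log n)$ and $0\le n/2-d=O(\log n)$. A proper learner running in time $2^{O(\Delta)}\mathrm{poly}(n)$ would match our conditional lower bound.

**Typical targets.** Our hard instances are highly structured. It is open whether a circuit with independent random Clifford gates can be learned properly and efficiently from its samples.
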